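# THE APPROXIMATE SHAPE OF BAYES ACCEPTANCE REGIONS FOR COMPOUND POISSON PROCESSES WITH BOUNDED LIKELIHOOD RATIOS AND COSTLY ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ simple hypotheses about a compound Poisson process is to be selected at the least expected cost of observation and error. The acceptance regions of the Bayes test are known to be convex. We determine them up to dilation when the ratios of the jump measures are at most $\rho$ and every error is costly compared with the time needed to separate two hypotheses. Each region is then within a factor $C(\rho)^{\log^* M}$ of an explicit polytope built from the chi-square inner products of the jump measures, where $\log^*$ is the iterated logarithm. Every such polytope is attained up to an absolute factor, and no description by these inner products can avoid a factor exponential in $\log^* M$. Under the same ratio bound, we also show that the second-moment method gives the minimax observation time for testing a simple hypothesis against any finite set of alternatives, up to a factor depending only on $\rho$.

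*Key words and phrases.* Sequential hypothesis testing, compound Poisson processes, stopping regions, second-moment method.

## 1. Introduction

Consider a compound Poisson process

$$X_t=X_0+\sum_{k=1}^{N_t}Y_k,\qquad t\ge 0, \tag{1.1}$$

and $M\ge2$ distinct hypotheses about its arrival rate and mark distribution,

$$H_j:(\lambda,\nu)=(\lambda_j,\nu_j),\qquad j\in I\triangleq\{1,\dots,M\}. \tag{1.2}$$

Write $\mathbb P_j$ for the law under $H_j$ and $\Lambda_j\triangleq\lambda_j\nu_j$ for the jump measure. Observation costs one unit per unit of time. Selecting $H_j$ when $H_k$ holds costs $a_{jk}$, which is zero for $j=k$ and positive otherwise. For a prior $\pi$ on $I$, the minimum Bayes risk over stopping times $\tau$ and terminal decisions $d$ is

$$V(\pi)\triangleq\inf_{(\tau,d)}\sum_{k\in I}\pi_k\,\mathbb E_k\big[\tau+\mathbf 1_{\{\tau<\infty\}}a_{dk}\big]. \tag{1.3}$$

Dayanik, Poor and Sezer (2008) proved that an optimal test stops when the posterior first enters one of the closed convex sets

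$$\Gamma_i\triangleq\Big\{\pi: V(\pi)=\sum_j a_{ij}\pi_j\Big\},\qquad i\in I,$$

and accepts the corresponding hypothesis. They computed these sets for $M=3$ and $M=4$ by successive approximations over the simplex. We ask what the sets look like for general $M$, and which features of the model determine them.

Convexity goes back to Arrow, Blackwell and Girshick (1949) and Wald and Wolfowitz (1950). For $M=2$ it reduces the solution to two thresholds; see Peskir and Shiryaev (2000) and Dayanik and Sezer (2006). For larger $M$, the usual procedures prescribe a shape in the odds $(\pi_j/\pi_i)_{j\ne i}$. Armitage (1950) and Lorden (1977) use a box, and Baum and Veeravalli (1994) use a simplex. Wang (2015) reduces the dimension of the exact computation in exponential families.

The closest earlier results on the Bayes regions themselves concern a fixed model with a small sampling cost. Schwarz (1962) found their shape on a logarithmic scale. Kiefer and Sacks (1963) and Lorden (1967) enclosed them between two level sets of the posterior risk, and Lorden (1977) identified the limiting pairwise thresholds. The ratio of the two levels depends on the model. It can be nearly of order $M$ even for a simple Poisson process; see Section 5.

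Here we give a description that is uniform over models. Fix $i\in I$, let $J\triangleq I\setminus\{i\}$ be the set of rivals of $H_i$, and assume that for some $\rho\ge1$,

$$\Lambda_j\le\rho\,\Lambda_i\quad\text{for every }j\in J. \tag{A1}$$

For $j,k\in J$, define

$$f_j\triangleq\frac{d\Lambda_j}{d\Lambda_i}-1,\qquad G_{jk}\triangleq\int f_jf_k\,d\Lambda_i,$$

and for nonempty $S\subseteq J$ let

$$T(S)\triangleq\max\Big\{t\ge0:\ \sum_{j,k\in S}q_jq_ke^{tG_{jk}}\le2\ \text{ for some probability vector } q\text{ on }S\Big\}. \tag{1.4}$$

We use the coordinates $u_j\triangleq a_{ij}\pi_j/\pi_i$. Let $\mathcal K\subseteq\mathbb R_+^J$ be the image of $\Gamma_i\cap\{\pi_i>0\}$ in these coordinates, and let

$$\mathcal P\triangleq\Big\{u\in\mathbb R_+^J:\ \sum_{j\in S}u_j\le T(S)\ \text{ for every nonempty }S\subseteq J\Big\}. \tag{1.5}$$

Theorem 4.1 shows that, under (A1) and the lower bound (A2) on the error costs,

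$$C^{-\log^*M}\,\mathcal P\ \subseteq\ \mathcal K\ \subseteq\ C\,\mathcal P, \tag{1.6}$$

where $C$ depends only on $\rho$. Here $\log^*x$ is the number of times that $\log_2$ must be applied to $x$ to reach a number at most one; thus $\log^*M\le5$ for $M\le2^{65536}$. Theorem 6.1 shows that every polytope of the form (1.5) is attained up to an absolute factor, and that the exponential dependence on $\log^*M$ cannot be removed.

Informally, $T(S)$ is the time needed to test $H_i$ against all of $S$ at once. One should accept $H_i$ when no group of rivals threatens an expected loss greater than the cost of checking that group.

The content of (1.6) lies in its uniformity in $M$ and in the model. The constants that we obtain are large, and we make no claim about the excess risk of a test that uses $\mathcal P$. Assumption (A1) covers simple Poisson processes and finite mark sets with a common support. It excludes the Gamma examples of Dayanik et al. (2008).

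Section 2 fixes the notation and assumptions. Section 3 studies an auxiliary problem in which sampling is charged only under $H_i$. Section 4 proves (1.6) and gives an algorithm that inspects at most $M-1$ of the sets $S$. Examples follow in Section 5, and the converse and sharpness in Section 6. The longer proofs are in the appendix.

## 2. Problem description

We abbreviate $\mathbb P_i$, $\mathbb E_i$ and $\Lambda_i$ to $\mathbb P$, $\mathbb E$ and $\Lambda$. Tests and stopping times may use independent randomization. Conditioning on that randomization shows that it does not change (1.3). The shift $\theta_s$ acts on the increments of $X$. Products of vectors are coordinatewise, and $|v|\triangleq\sum_jv_j$ for $v\ge0$.

Let $\underline a$ and $\bar a$ be the smallest and largest of the costs $a_{jk}$ with $j\ne k$, and put

$$\eta_{jk}\triangleq\int\big(\sqrt{d\Lambda_j}-\sqrt{d\Lambda_k}\big)^2,\qquad \eta\triangleq\min_{j\ne k}\eta_{jk}>0.$$

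The Hellinger affinity of $\mathbb P_j$ and $\mathbb P_k$ on $[0,t]$ is $e^{-t\eta_{jk}/2}$. Hence, under every hypothesis, the maximum likelihood decision based on an interval of length $t$ is wrong with probability at most

$$Me^{-t\eta/2}. \tag{2.1}$$

Our second assumption is

$$\underline a\,\eta\ \ge\ C_0\log^2\!\big(M(2+\bar a\lambda_i)\big), \tag{A2}$$

where $C_0=C_0(\rho)\ge1$ is chosen in the proof of Theorem 4.1. For a given model with equal error costs, (A2) holds once the common cost is large enough.

The density of $\mathbb P_j$ with respect to $\mathbb P$ on $[0,t]$ is

$$L_j(t)=e^{-t\int f_jd\Lambda}\prod_{k=1}^{N_t}\big(1+f_j(Y_k)\big),$$

and $\mathbb E[L_j(t)L_k(t)]=e^{tG_{jk}}$. For $v\in\mathbb R^J$, define

$$\|v\|_t^2\triangleq\mathbb E\Big(\sum_jv_jL_j(t)\Big)^2=\sum_{j,k}v_jv_ke^{tG_{jk}}=\sum_{D\ge0}\frac{t^D}{D!}\sum_{j,k}v_jv_k(G_{jk})^D. \tag{2.2}$$

This is a Hilbert seminorm. Every term of the last series is nonnegative by Schur's product theorem, so $\|v\|_t$ is nondecreasing in $t$. On $\mathbb R_+^J$ it is also nondecreasing in each coordinate, and $\|v\|_t\ge\|v\|_0=|v|$.

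**Lemma 2.1.** *Assume (A1). Then $\eta\le G_{jj}\le\rho^2\lambda_i$. The function $T$ is nondecreasing under inclusion, and*

$$\frac{\log2}{\min_{j\in S}G_{jj}}\le T(S)\le\frac{\log(2|S|)}{\min_{j\in S}G_{jj}}. \tag{2.3}$$

*For every nonempty $S$ there is a probability vector $q^S$ on $S$ such that*

$$\|q^S\|_{T(S)}^2=2\qquad\text{and}\qquad\sum_kq^S_ke^{T(S)G_{jk}}\ge2\quad\text{for every }j\in S. \tag{2.4}$$

*Proof.* The first claim follows from $(\sqrt{1+f_j}-1)^2\le f_j^2\le\rho^2$. Monotonicity is immediate, and point masses give the lower bound in (2.3). The upper bound follows from $\|q\|_t^2\ge\sum_jq_j^2e^{tG_{jj}}$ and $\sum_j q_j^2\ge1/|S|$.

The minimum of $\|q\|_t^2$ over probability vectors on $S$ is continuous in $t$, so it equals $2$ at $T(S)$. Let $q^S$ be a minimizer. Differentiating along the segment from $q^S$ to the point mass at $j$ gives the inequality in (2.4). □

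**Remark 2.2.** If all arrival rates equal $\lambda$, the regions $\Gamma_i$ are those of the classical problem with independent observations $Y_1,Y_2,\dots$ costing $1/\lambda$ each; see Dayanik et al. (2008, Remark 3.10). Theorem 4.1 therefore applies to that problem as well.

## 3. One-sided tests

Assume (A1) throughout this section. For $u\in\mathbb R_+^J$, let $\gamma(u)$ be the smallest number such that

$$\sum_{j\in J}u_j\,\mathbb P_j\{\tau=\infty\}\le\gamma(u)\,\mathbb E\tau \tag{3.1}$$

for every stopping time with $\mathbb E\tau<\infty$. One-sided problems were used to study Bayes tests by Lorden (1977), and $\gamma$ is a maximal ratio of reward to time, like the index of Gittins (1979). We shall compare it with the gauge of $\mathcal P$,

$$\Psi(u)\triangleq\max_{\varnothing\ne S\subseteq J}\frac{\sum_{j\in S}u_j}{T(S)}.$$

The second-moment method shows that testing $H_i$ against $S$ takes time at least $T(S)$; see Ingster and Suslina (2003). The next result says that under (A1) this bound always has the right order.

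**Proposition 3.1.** *There is a constant $B=B(\rho)\ge2\rho^2$ with the following property. For every nonempty $S\subseteq J$, some test based on $[0,BT(S)]$ raises an alarm with probability at most $1/4$ under $H_i$ and at least $3/4$ under every $H_j$, $j\in S$. No test based on an interval shorter than $T(S)$ does so.*

The proof is in the appendix. It starts from the expansion (2.2) by degrees, as in Kunisky, Wein and Bandeira (2019) and Brennan et al. (2021). Each degree yields a multilinear statistic. Adding artificial Gaussian noise to its arguments gives a small-ball estimate in the spirit of Carbery and Wright (2001), with only a constant loss per degree.

**Corollary 3.2.** *For every nonempty $S\subseteq J$ there is a stopping time $\tau_S$ such that, with $\ell=BT(S)$,*

$$\mathbb E\tau_S\le2\ell,\qquad \mathbb P\{\tau_S>k\ell\}\le(\sqrt3/2)^k\ \ (k\ge1),\qquad\mathbb P_j\{\tau_S=\infty\}\ge\tfrac23\ \ (j\in S).$$

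*In particular, $\gamma(u)\ge\Psi(u)/(3B)$.*

*Proof.* Repeat the test independently on consecutive intervals of length $\ell$. Start a walk at $1$, add one after an alarm, and subtract one otherwise. Stop when the walk reaches $0$. The first and third bounds are the gambler's ruin formulas. The second follows from Markov's inequality, because a step $\xi$ satisfies $\mathbb E\,3^{\xi/2}\le\sqrt3/2$. □

An upper bound on $\gamma$ must cover rules that usually stop very early and continue only on rare paths. The next lemma bounds what they can gain.

**Lemma 3.3.** *Let $F\ge0$ be a functional of the arrivals in $(0,s]$. For every stopping time $\tau$,*

$$\mathbb E[F;\tau>s]\le\frac{\mathbb E[\tau\wedge s]}{s}\ \mathbb E\sup_{0\le x\le s}F\circ\theta_x.$$

*Proof.* We may assume $\mathbb E[\tau\wedge s]>0$. Put $\sigma_0=0$ and $\sigma_{k+1}=\sigma_k+(\tau\wedge s)\circ\theta_{\sigma_k}$, with fresh randomization at each step. The events $\{\sigma_k<s,\ \tau\circ\theta_{\sigma_k}>s\}$, $k\ge0$, are disjoint. By the strong Markov property,

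$$\mathbb E\sup_{0\le x\le s}F\circ\theta_x\ \ge\ \mathbb E[F;\tau>s]\sum_{k\ge0}\mathbb P\{\sigma_k<s\}.$$

By Wald's identity, the last sum is at least $s/\mathbb E[\tau\wedge s]$. □

**Lemma 3.4.** *Let $r\ge2$ be an integer and $\kappa_r\triangleq(r-1)\rho^{r-2}$. For $v\in\mathbb R_+^J$ and $s,t\ge0$,*

$$\mathbb E\,\|vL(s)\|_t^r\le\|v\|_{t+\kappa_rs}^r.$$

The proof, also in the appendix, adapts Neveu's (1976) martingale argument for hypercontractivity.

**Corollary 3.5.** *In the setting of Lemma 3.4, let $s>0$, $K\ge1$, $z\ge\|v\|_{t+2\kappa_rs}$, and $Z=\|vL(s)\|_t$. For every stopping time $\tau$,*

$$\mathbb E[Z;\ Z>Kz,\ \tau>s]\le16\,K^{1-r}z\,\frac{\mathbb E[\tau\wedge s]}{s}.$$

*Proof.* Write $L(x,y]$ for the likelihood ratio vector of the interval $(x,y]$. The processes $x\mapsto L(s-x,s]$ and $y\mapsto L(s,s+y]$ are independent martingales on $[0,s]$. Put

$$Z^*\triangleq\sup_{0\le x,y\le s}\big\|vL(s-x,s]\,L(s,s+y]\big\|_t.$$

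Apply Doob's inequality in $y$ and then in $x$, as in Cairoli (1970). Since $(r/(r-1))^r\le4$, Lemma 3.4 gives

$$\mathbb E(Z^*)^r\le16\,\mathbb E\|vL(2s)\|_t^r\le16z^r.$$

Hence $\mathbb E[Z^*;Z^*>Kz]\le16K^{1-r}z$. Now apply Lemma 3.3 to $F=Z\mathbf 1_{\{Z>Kz\}}$. □

The main estimate limits how much a single stopping rule can gain from rivals that become detectable on different time scales. Its proof is in the appendix.

**Proposition 3.6.** *Let $n\ge2$, and let $\mathcal N$ be a set of at most $n$ integers. For each $k\in\mathcal N$, let $q^k$ be a probability vector on $J$ with $\|q^k\|_{2^k}^2\le2$. Then every stopping time satisfies*

$$\sum_{k\in\mathcal N}2^k\sum_jq^k_j\,\mathbb P_j\{\tau=\infty\}\le\Phi\,\mathbb E\tau,\qquad\Phi\triangleq100\,(2\rho)^{6\log^*n}. \tag{3.2}$$

*Moreover, there is $\rho_n>1$ such that $\Phi$ may be replaced by an absolute constant whenever $\rho\le\rho_n$.*

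## 4. Solution

Although $\mathcal P$ has exponentially many constraints, the algorithm in Figure 1 selects at most $M-1$ of them for a given $u$. Each pass removes at least one coordinate from the support of $w$. Since $w\le u$ throughout, the output satisfies $\widehat\Psi(u)\le\Psi(u)$. For fixed $t$, the minimization behind (1.4) is a convex quadratic program, and its value is monotone in $t$.

> **Initialization.** Set $w=u$ and $\widehat\Psi=0$.
>
> **While** $w\ne0$:
> - Let $S$ be the support of $w$. Find $T(S)$ and $q^S$ as in (2.4).
> - Replace $\widehat\Psi$ by $\max\{\widehat\Psi,\ |w|/T(S)\}$.
> - Subtract from $w$ the largest multiple of $q^S$ that leaves it nonnegative.
>
> **Return** $\widehat\Psi(u)=\widehat\Psi$.

Figure 1: An index for the decision to accept $H_i$.

Let

$$n\triangleq\min\Big\{M,\ 2+\log_2\frac{T(J)}{\min_jT(\{j\})}\Big\}. \tag{4.1}$$

**Theorem 4.1.** *Assume (A1) and (A2). Then $\Gamma_i\subseteq\{\pi_i>0\}$, and there is a constant $C$ depending only on $\rho$ such that*

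$$\widehat\Psi(u)\le C^{-\log^*n}\quad\Longrightarrow\quad u\in\mathcal K\quad\Longrightarrow\quad\Psi(u)\le C.$$

*In particular, $C^{-\log^*n}\mathcal P\subseteq\mathcal K\subseteq C\mathcal P$, and (1.6) holds.*

*Proof.* We first choose $C_0$. Put

$$t_1\triangleq\frac2\eta\log\frac{4M\bar a}{\underline a},\qquad k_1\triangleq\big\lceil7\log(2+\bar a\lambda_i)\big\rceil.$$

Lemma 2.1 gives $T(J)\le\log(2M)/\eta$. Since $\underline a\eta\ge1$, it also gives $\bar a/\underline a\le\bar a\eta\le\rho^2\bar a\lambda_i$. For a large enough $C_0(\rho)$, assumption (A2) therefore implies

$$t_1\le\underline a/4,\qquad13Bk_1T(J)\le\underline a. \tag{4.2}$$

*The first implication.* The algorithm writes $u$ as a sum of multiples of the vectors $q^S$. Group these terms by the value $k=\lfloor\log_2T(S)\rfloor$. The number of groups is at most $n$, and at most the size of the support of $u$.

Write the sum of group $k$ as $m_kq^k$, where $q^k$ is a probability vector. The triangle inequality gives $\|q^k\|_{2^k}^2\le2$. The mass $m_k$ is at most the value of $|w|$ at the first pass of that group, so $m_k\le2^{k+1}\widehat\Psi(u)$. Proposition 3.6 now yields

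$$\gamma(u)\le2\Phi\,\widehat\Psi(u).$$

Suppose that $\gamma(u)\le2/3$, and let $(\tau,d)$ have finite risk. Define $\tau'=\tau$ on $\{d=i\}$ and $\tau'=\tau+\tau_J\circ\theta_\tau$ otherwise. By Corollary 3.2 and (4.2),

$$\mathbb E\tau'\le\mathbb E\tau+\underline a\,\mathbb P\{d\ne i\},\qquad\mathbb P_j\{\tau'=\infty\}\ge\tfrac23\,\mathbb P_j\{d\ne i\}.$$

Thus (3.1) gives $\sum_ju_j\mathbb P_j\{d\ne i\}\le\mathbb E\tau+\underline a\,\mathbb P\{d\ne i\}$. The risk of $(\tau,d)$, divided by $\pi_i$, is therefore at least

$$\mathbb E\tau+\underline a\,\mathbb P\{d\ne i\}+\sum_ju_j\mathbb P_j\{d=i\}\ \ge\ |u|.$$

The right side is the normalized risk of accepting $H_i$ at once. We have proved

$$\widehat\Psi(u)\le1/(3\Phi)\quad\Longrightarrow\quad u\in\mathcal K. \tag{4.3}$$

*The second implication.* Suppose that $\Gamma_i$ contains a point with $\pi_i=0$ or with $\Psi(u)\ge13B$. The set $\Gamma_i$ is convex and contains the $i$th vertex of the simplex. It therefore contains a point with $\pi_i>0$ and $\Psi(u)=13B$. Choose $S$ attaining the maximum in $\Psi(u)$, and put $\ell=BT(S)$. By (4.2),

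$$\sum_{j\in S}u_j=13\ell,\qquad\sum_{j\in J}\frac{\pi_j}{\pi_i}\le\frac{|u|}{\underline a}\le\frac{13BT(J)}{\underline a}\le\frac1{k_1}.$$

Consider the following strategy. If $\tau_S\le k_1\ell$, stop at $\tau_S$ and accept $H_i$. Otherwise observe a further interval of length $t_1$ after time $k_1\ell$, and make the maximum likelihood decision from that interval. By (2.1) and (4.2), this second stage costs at most $\underline a/2$ in expectation under every hypothesis.

Lemma 2.1 and $B\ge2\rho^2$ give $\ell\ge1/\lambda_i$, so $(\sqrt3/2)^{k_1}\underline a\le\ell$. The expected cost under $H_i$ is then at most $3\ell$. Under $H_j$, $j\in J$, it is at most

$$k_1\ell+a_{ij}\big(1-\tfrac12\mathbb P_j\{\tau_S>k_1\ell\}\big).$$

Hence the risk divided by $\pi_i$ is at most $3\ell+\ell+|u|-13\ell/3<|u|$. This contradicts $\pi\in\Gamma_i$. □

The acceptance regions of a matrix sequential probability ratio test are boxes $\prod_j[0,b_j]$ in the coordinates $u$. Under our assumptions and for large $M$, they cannot all be close to the Bayes regions.

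**Corollary 4.2.** *Suppose that (A1) and (A2) hold for every $i\in I$. Then there is an $i$ for which $Q\subseteq\mathcal K\subseteq\kappa Q$, with $Q$ a box, forces $\kappa\ge c(\rho)M/\log M$, where $c(\rho)>0$.*

*Proof.* Let $\Delta$ be the diameter of $I$ in the metric $\sqrt{\eta_{jk}}$, and take two indices attaining it. Every index is at distance at least $\Delta/2$ from one of the two. So one of them, say $i$, has a set $S$ of at least $M/2$ rivals at that distance or more.

Since $\eta_{ij}\le G_{jj}\le4\rho\eta_{ij}$, the bounds (2.3) give

$$T(S)\le\frac{4\log(2M)}{\Delta^2},\qquad T(\{j\})\ge\frac{\log2}{4\rho\Delta^2}.$$

Apply (4.3) on the $j$th axis, where there is only one group and we may take $n=2$. This gives $\kappa b_j\ge T(\{j\})/C$. The far vertex of $Q$ lies in $\mathcal K$, so $\sum_{j\in S}b_j\le CT(S)$. Combining these inequalities proves the claim. □

## 5. Examples

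We assume (A1) and (A2) in each example.

**A simple Poisson process.** Here $G_{jk}=x_jx_k$, with $x_j=(\lambda_j-\lambda_i)/\sqrt{\lambda_i}$. The terms $D=0$ and $D=2$ of (2.2), together with (2.3), give

$$\log2\le T(S)\min_{j\in S}x_j^2\le\sqrt2.$$

Up to an absolute factor, $\Psi$ is therefore the weak-type expression

$$\max_{s>0}\ s\sum_{j:\,x_j^2\ge s}u_j.$$

If the gaps $|\lambda_j-\lambda_i|$ are comparable, the region is close to a simplex.

If instead $x_j^2=2^{-j}$, then $\mathcal P$ is within an absolute factor of the box $\prod_j[0,2^j]$. Every simplex $\{\sum_jc_ju_j\le1\}$ then differs from $\mathcal K$ by a dilation of at least $M/C^{\log^*M}$, for a suitable $C=C(\rho)$. This includes the level sets of the posterior risk.

**A signal in one of $M$ channels.** The marks identify the channels. Under $H_j$, channel $j$ has rate $\alpha$ and every other channel has rate $\beta$, where $\beta<\alpha\le\rho\beta$. Then

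$$G_{jk}=(\alpha-\beta)^2\big(\alpha^{-1}+\beta^{-1}\mathbf 1_{\{j=k\}}\big).$$

All entries agree within a factor $1+\rho$. So do all the times $T(S)$, and $n$ in (4.1) is bounded in terms of $\rho$. Thus $\mathcal K$ is the simplex $\{|u|\le\alpha/(\alpha-\beta)^2\}$ up to a factor independent of $M$.

**The hypothesis of no signal.** Let all channels have rate $\beta$ under $H_i$, and let each rival raise the rate of a different channel to $\alpha$. Then $G$ is $g=(\alpha-\beta)^2/\beta$ times the identity matrix. The uniform vector is optimal in (1.4), and $T(S)=g^{-1}\log(1+|S|)$. With the coordinates ordered as $u_{(1)}\ge u_{(2)}\ge\cdots$,

$$\mathcal P=\big\{u\ge0:\ u_{(1)}+\dots+u_{(k)}\le g^{-1}\log(1+k)\ \text{ for }1\le k<M\big\}.$$

For large $M$, this set is close to neither a box nor a simplex.

## 6. Converse and sharpness

The matrix $G$ is always the Gram matrix of $M-1$ distinct nonzero vectors. The next theorem shows that there is no further restriction on a single polytope (1.5). It also shows how much $G$ leaves undetermined.

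**Theorem 6.1.** *There is an absolute constant $C$ such that the following hold for every $M\ge2$.*

*(a) Every Gram matrix of $M-1$ distinct nonzero vectors is the matrix $G$ of a model with finitely many marks and $\rho=2$ for which $C^{-1}\mathcal P\subseteq\mathcal K\subseteq C\mathcal P$ whenever (A2) holds.*

*(b) There is a model with finitely many marks and $\rho=2$ such that, for all sufficiently large equal error costs, $\mathcal K$ does not contain $C(3/4)^{\log^*M}\mathcal P$.*

*Consequently, two models with $\rho=2$, the same $G$ and the same large error costs can have acceptance regions that differ by a dilation of at least $C^{-2}(4/3)^{\log^*M}$.*

For (b) we use rivals $j=1,\dots,m$ and marks $l=1,\dots,m$, where $m=M-1$, with

$$\Lambda\{l:l\ge j\}=2^{-j},\qquad f_j(l)=\mathbf 1_{\{l\ge j\}}. \tag{6.1}$$

A rare mark doubles the odds of many rivals at once. The next lemma, proved in the appendix, exploits this.

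**Lemma 6.2.** *In the model (6.1), the vector $u^*_j=2^j$ satisfies $\gamma(u^*)\ge c\,(4/3)^{\log^*M}$ for an absolute constant $c>0$.*

*Proof of Theorem 6.1.* For (a), let the vectors be $x_j\in\mathbb R^{M-1}$. Give each of $M-1$ marks the rate $\beta$ under $H_i$, and put $f_j(l)=x_j(l)/\sqrt\beta$. For large $\beta$, this defines distinct hypotheses with the prescribed $G$ and with $\Lambda_j\le\min\{2,\rho_M\}\Lambda$. The last assertion of Proposition 3.6 makes $\Phi$ in (4.3) absolute. The outer inclusion is that of Theorem 4.1 with $\rho=2$.

For (b), we first show that $\gamma(u)>1$ implies $u\notin\mathcal K$ when the common error cost $a$ is large. Choose $\tau$ with

$$\varepsilon\triangleq\sum_ju_j\mathbb P_j\{\tau=\infty\}-\mathbb E\tau>0.$$

Accept $H_i$ at time $\tau$ if $\tau\le\sqrt a$. Otherwise make the maximum likelihood decision at time $\sqrt a$. Since $\pi_j/\pi_i=u_j/a$, the risk divided by $\pi_i$ is at most

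$$|u|-\varepsilon+\frac{|u|}{\sqrt a}+(a+|u|)Me^{-\eta\sqrt a/2}.$$

This is less than $|u|$ for large $a$.

In the model (6.1), $G_{jk}=2^{-\max(j,k)}$. Hence $T(S)=2^{\max S}\log2$ and $\Psi(u^*)<3$. The point $2u^*/\gamma(u^*)$ thus belongs to $(6/\gamma(u^*))\mathcal P$, but not to $\mathcal K$ for large $a$. Lemma 6.2 gives (b). Applying (a) to the same matrix $G$ gives the last assertion. □

## Appendix: proofs of selected results

**Proof of Proposition 3.1.** Write $T=T(S)$ and $q=q^S$. For $t<T$, the nonnegative coefficients in (2.2) give $\|q\|_t^2-1\le t/T<1$. By the Cauchy–Schwarz inequality, the total variation distance between $\mathbb P$ and $\sum_jq_j\mathbb P_j$ on $[0,t]$ is less than $1/2$. This proves the last assertion.

We now construct the test. By (2.2) and (2.4),

$$\sum_{j,k}q_jq_k(TG_{jk})^D\le D!\qquad\text{for every }D\ge1. \tag{A.1}$$

Since $\sum_{D\ge1}2^{-D}=1$, the inequality in (2.4) shows that each $j\in S$ has a degree $D=D(j)\ge1$ with

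$$\sum_kq_k(TG_{jk})^D\ge2^{-D}D!. \tag{A.2}$$

For each $D\ge1$, divide $(0,BT]$ into $D$ blocks of length $s=BT/D$. For the $b$th block, let

$$\xi_b(k)\triangleq\sum_{\text{marks }y\text{ in block }b}f_k(y)-s\int f_k\,d\Lambda+\zeta_b(k),$$

where the $\zeta_b$ are independent centered Gaussian vectors with covariance $sG$, independent of $X$. Put

$$W_D\triangleq\sum_kq_k\prod_{b=1}^D\xi_b(k).$$

Under $H_i$, the vectors $\xi_b$ are independent and centered, with covariance $2sG$. By (A.1),

$$\mathbb EW_D^2\le(2B/D)^DD!\le(2B)^D. \tag{A.3}$$

Fix $j\in S$ and $D=D(j)$. Since $\mathbb E_j\xi_b(k)=sG_{jk}$, inequality (A.2) gives

$$\mathbb E_jW_D\ge\Big(\frac B{2D}\Big)^DD!\ge\Big(\frac B{2e}\Big)^D. \tag{A.4}$$

It remains to show that $|W_D|$ is not typically much smaller than this mean. Let $U_b\triangleq\mathbb E_j[W_D\mid\xi_1,\dots,\xi_b]$. Then $U_b=\sum_kc_k\xi_b(k)$, where

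$$c_k=q_k(sG_{jk})^{D-b}\prod_{b'<b}\xi_{b'}(k).$$

Condition on $\xi_1,\dots,\xi_{b-1}$, and put $\sigma^2=s\int(\sum_kc_kf_k)^2d\Lambda$. The variable $U_b$ has conditional mean $U_{b-1}$. It is the sum of a Gaussian variable of variance $\sigma^2$ and an independent variable whose variance is at most $\rho\sigma^2$, by (A1).

Suppose that $U_{b-1}\ne0$ and $0<\varepsilon\le1/2$. We bound the conditional probability of $\{|U_b|\le\varepsilon|U_{b-1}|\}$ in two cases. If $\sigma\ge\sqrt\varepsilon\,|U_{b-1}|$, the maximum of the Gaussian density bounds it by $\sqrt\varepsilon$. Otherwise Chebyshev's inequality bounds it by $4(\rho+1)\varepsilon$. It is thus at most $8\rho\sqrt\varepsilon$, and this bound is trivial for $\varepsilon>1/2$.

By induction, every $U_b$ is nonzero almost surely, and

$$\mathbb E_j\big[\,|U_b/U_{b-1}|^{-1/4}\,\big|\,\xi_1,\dots,\xi_{b-1}\big]\le1+\int_1^\infty8\rho x^{-2}\,dx\le9\rho.$$

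Iterating gives $\mathbb E_j|W_D/U_0|^{-1/4}\le(9\rho)^D$. Markov's inequality then yields

$$\mathbb P_j\big\{|W_D|\le(36\rho)^{-4D}\,\mathbb E_jW_D\big\}\le4^{-D}. \tag{A.5}$$

Set $c=(36\rho)^{-4}/(2e)$ and $B=10/c^2$. Raise an alarm if $|W_D|>(cB)^D$ for some $D\ge1$. By (A.4) and (A.5), this happens with probability at least $3/4$ under each $H_j$, $j\in S$. By (A.3), its probability under $H_i$ is at most $\sum_{D\ge1}5^{-D}=1/4$. □

**Proof of Lemma 3.4.** Under $\mathbb P$, the process $vL(\cdot)$ has generator

$$\mathcal A\varphi(w)=\int\big[\varphi(w+wf(y))-\varphi(w)-\nabla\varphi(w)\cdot wf(y)\big]\Lambda(dy).$$

Take $\varphi(w)=\|w\|_t^r$. Its second derivative in a direction $z$ is at most $r(r-1)\|w\|_t^{r-2}\|z\|_t^2$. For $w\ge0$, every point of the segment from $w$ to $w+wf(y)$ lies between $0$ and $\rho w$ coordinatewise. Its seminorm is therefore at most $\rho\|w\|_t$. Moreover,

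$$\int\|wf(y)\|_t^2\,\Lambda(dy)=\sum_{j,k}w_jw_kG_{jk}e^{tG_{jk}}=\partial_t\|w\|_t^2.$$

Taylor's formula now gives

$$\mathcal A\varphi(w)\le\tfrac12r(r-1)\rho^{r-2}\|w\|_t^{r-2}\,\partial_t\|w\|_t^2=\kappa_r\,\partial_t\|w\|_t^r.$$

Hence $x\mapsto\|vL(x)\|^r_{t+\kappa_r(s-x)}$ is a nonnegative local supermartingale on $[0,s]$. It is therefore a supermartingale, and the claim follows. □

**Proof of Proposition 3.6.** Let $p=\log^*n\ge1$. Define $y_0=5$ and $y_{b+1}=2^{y_b}$, and put $\delta_b=1/y_{p+1-b}$ for $1\le b\le p$. Then

$$\delta_1\le\frac1n,\qquad\delta_p=\frac1{32},\qquad\log_2\frac1{\delta_{b-1}}=\frac1{\delta_b}\ \ (b\ge2),$$

while $\sum_b\delta_b\le1/31$ and $2\sum_b\sqrt{\delta_b}<1$. Choose integers $r_b\ge2$ with $\kappa_{r_b}\le\delta_b^{-1/2}$, and set

$$K_b\triangleq\delta_b^{-3/(r_b-1)},\qquad K\triangleq\prod_{b=1}^pK_b.$$

We first prove (3.2) with $100K$ in place of $\Phi$.

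Fix $k\in\mathcal N$, and write $T=2^k$ and $v(s)=q^kL(s)$. For $0\le b\le p$, put

$$s_b=T\sum_{b'\le b}\delta_{b'},\qquad t_b=T\Big(1-2\sum_{b'\le b}\sqrt{\delta_{b'}}\Big),\qquad Z_b=\|v(s_b)\|_{t_b}.$$

Then $Z_0\le\sqrt2$ and $|v(s_b)|\le Z_b$. A change of measure gives

$$\sum_jq^k_j\,\mathbb P_j\{\tau=\infty\}\le\mathbb E\big[|v(s_p)|;\ \tau>s_p\big]. \tag{A.6}$$

Let $A_b$ be the event that $b$ is the first index with $Z_b>K_bZ_{b-1}$. Outside $\bigcup_bA_b$ we have $|v(s_p)|\le\sqrt2K$. Since $|v(\cdot)|$ is a nonnegative martingale, the contribution of $A_b$ to the right side of (A.6) is at most $\mathbb E[Z_b;\ A_b,\ \tau>s_b]$.

Condition on the history at $s_{b-1}$, on the event $\{\tau>s_{b-1}\}$. Apply Corollary 3.5 with $s=\delta_bT$, $t=t_b$, $z=Z_{b-1}$, exponent $r_b$ and threshold factor $K_b$. This is permitted because $t_{b-1}\ge t_b+2\kappa_{r_b}\delta_bT$. We have $K_b^{1-r_b}=\delta_b^3$. Also, $Z_{b-1}\le\sqrt2K$ outside $A_1\cup\dots\cup A_{b-1}$. Therefore

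$$T\,\mathbb E[Z_b;\ A_b,\ \tau>s_b]\le16\sqrt2\,K\delta_b^2\int_{s_{b-1}}^{s_b}\mathbb P\{\tau>x\}\,dx. \tag{A.7}$$

Now let $k$ vary with $b$ fixed. A given $x>0$ belongs to at most $1/\delta_b$ of the intervals $(s_{b-1},s_b]$. For $b=1$ this follows from $|\mathcal N|\le n$. For $b\ge2$, membership forces $x\le2^k<x/\delta_{b-1}$, which allows at most $\log_2(1/\delta_{b-1})=1/\delta_b$ values of $k$. The sum of (A.7) over $k$ and $b$ is thus at most

$$16\sqrt2\,K\sum_b\delta_b\ \mathbb E\tau\le K\,\mathbb E\tau.$$

The remaining contributions add up to at most

$$\sqrt2K\sum_{k\in\mathbb Z}2^k\,\mathbb P\{\tau>2^k/32\}\le64\sqrt2\,K\,\mathbb E\tau.$$

This proves the bound with $100K$.

It remains to choose the $r_b$. Since $\kappa_r\le(2\rho)^{r-2}$, we may take

$$r_b=2+\Big\lfloor\frac{\log(1/\delta_b)}{2\log(2\rho)}\Big\rfloor.$$

Then $K_b\le(2\rho)^6$, and (3.2) follows.

For fixed $n$ and $\rho$ close enough to $1$, we may instead take $r_b-1=\lceil\delta_b^{-1/2}/2\rceil$. Then

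$$\log K\le6\sum_b\sqrt{\delta_b}\log(1/\delta_b)\le6\sum_{b\ge1}y_b^{-1/2}\log y_b,$$

which is a finite absolute constant. □

**Proof of Lemma 6.2.** Let $B=B(2)$, and define

$$x_p=(3B+1)(3/4)^p,\qquad d_0=1,\qquad d_{p+1}=d_p+18\cdot2^{d_p}.$$

We claim that whenever $d_p\le k\le m$, there is a stopping time $\tau_{p,k}$ with

$$x_p\sum_{k-d_p<j\le k}2^j\,\mathbb P_j\{\tau_{p,k}=\infty\}-\mathbb E\tau_{p,k}\ \ge\ 2^{k-d_p}. \tag{A.8}$$

For $p=0$, take $\tau_{\{k\}}$ from Corollary 3.2 and use $T(\{k\})=2^k\log2$.

Suppose that the claim holds for $p$. Write $d=d_p$, $d'=d_{p+1}$ and $g=d'-d$. Let $d'\le k\le m$ and $s=2^{k-d'-2}$. Let $\sigma$ be the first arrival time with a mark in $(k-g,k]$. If $\sigma>s$, stop at $s$. If $\sigma\le s$ and its mark is $l$, apply $\tau_{p,l}$ to the observations after $\sigma$. This defines $\tau_{p+1,k}$.

Under $\mathbb P$, the rate of $\sigma$ is at most $2^{g-k-1}$. Hence $\mathbb E[\sigma\wedge s]\ge s/2$, and

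$$\mathbb P\{\sigma\le s,\ \text{its mark is }l\}=\Lambda\{l\}\,\mathbb E[\sigma\wedge s]\ge2^{-l-1}\,\mathbb E[\sigma\wedge s].$$

On this event, every $j\in(l-d,l]$ lies in $(k-d',k]$ and satisfies

$$L_j(\sigma)\ge2e^{-2^{-j}s}\ge2e^{-1/8}\ge4/3.$$

Thus $x_{p+1}L_j(\sigma)\ge x_p$. Change measure at $\sigma$ and apply the induction hypothesis. The left side of (A.8) for $p+1$ is then at least

$$\mathbb E[\sigma\wedge s]\Big(\sum_{k-g<l\le k}2^{-l-1}2^{l-d}-1\Big)=8\,\mathbb E[\sigma\wedge s]\ge2^{k-d'}.$$

This proves the claim. In particular, $\gamma(u^*)\ge1/x_p$ whenever $d_p\le m$.

Finally, $d_0+10\le16$ and $d_{p+1}+10\le2^{d_p+10}$, so $\log^*d_p\le p+3$. The choice $p=\max\{0,\log^*M-4\}$ therefore satisfies $d_p\le m$, and the lemma follows. □
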